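# Robust MIMO Cognitive Radio Under Interference Temperature Constraints: From Stationary to Near-Optimal Sum-Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Scutari, Song and Palomar maximize the sum-rate of a MIMO cognitive radio network under robust global interference constraints by successive convex approximation (SCA), and prove that every limit point is stationary. We strengthen this theorem to a global guarantee. Under their hypotheses, the whole sequence converges, and its limit attains at least a fraction $(1+\sigma)^{-2}$ of the optimum, where $\sigma$ is the largest feasible interference-to-noise ratio. This fraction is sharp. With a sparse starting point and an ascent safeguard, the fraction becomes $1-\epsilon$. Suppose that the number of primary users, the antenna numbers, the SNR, and a ratio measuring the interference limits against the channel uncertainty are bounded. Then the starting point can be computed for $I$ secondary users in time $I^{O(1/\epsilon)}$, up to a polynomial in the bit length of the data, for arbitrary cross channels. The proof rests on a sparsification theorem that respects all coupling constraints. Under the Gap Exponential Time Hypothesis, the order of the exponent is optimal. Without channel uncertainty, no such scheme exists unless P = NP.**

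***Index Terms*—Approximation Scheme, Cognitive Radio, MIMO Interference Channel, Sparsification, Successive Convex Approximation, Worst-Case Robust Design.**

## I. Introduction

An underlay Cognitive Radio (CR) network lets secondary users (SUs) transmit in a licensed band while their total interference at each primary user (PU) stays below a limit. The SU-to-PU channels are known only approximately, so a robust design enforces the limit over a whole uncertainty region. Maximizing the secondary sum-rate under these constraints is nonconvex and NP-hard.

Yang, Scutari, Song and Palomar [1] treated this problem with the SCA technique of [2]. Their main convergence result for it [1, Th. 9] assumes positive proximal weights and vanishing, nonsummable step-sizes. It states that the algorithm either stops at a stationary point or has only stationary limit points, none of which is a local minimum. Later work bounded the number of iterations needed for approximate stationarity, both for parallel SCA [3] and, recently, for WMMSE-type methods [4]. These results do not compare the sum-rate reached with the optimum. Methods that certify global optimality [5], [6] have worst-case cost exponential in the number of mutually interfering users.

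This paper gives global guarantees for the SCA iteration of [1] and determines their cost. The contributions are as follows.

**Arbitrary Starting Points.** Under the hypotheses of [1, Th. 9], the iterates have finite length and converge to one stationary point. We find the exact worst-case ratio of its sum-rate to the optimum, as a function of the largest feasible interference-to-noise ratio.

**Sparse Starting Points.** We show that any feasible point can be thinned to few active SUs with a small loss. The required number depends on the point's sum-rate, its total normalized power, and the number of PUs, but not otherwise on the channels or the network size. Robust constraints bound the first two quantities. For bounded values of the parameters listed in Corollary 3, this gives a polynomial-time approximation scheme. It needs no weak-interference condition and no geometric model. We know of no earlier scheme of this kind for the problem of [1].

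**Limits of Approximation.** Over the parameter range of Section V, our bound on the number of active SUs is optimal up to an absolute constant. Under the Gap Exponential Time Hypothesis (Gap-ETH), so is the exponent of the running time.

*Notations:* Rates are in nats. Tuples of Hermitian matrices carry the inner product $\langle\mathbf X,\mathbf Y\rangle=\sum_i\mathrm{tr}(\mathbf X_i\mathbf Y_i)$, which defines norms and gradients. For a real vector $\mathbf z$, we write $\mathbf z\circ\mathbf Q=(z_i\mathbf Q_i)_i$. The all-ones vector is $\mathbf 1$.

Section II gives the model. Section III states the algorithms and the main theorem. Section IV proves the sparsification theorem, Section V gives the lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System model

We use the model of [1], with $I$ SUs and $P\ge1$ PUs. SU $i$ has $n_{T_i}\le n_T$ transmit antennas, transmit covariance $\mathbf Q_i\succeq\mathbf 0$, and noise covariance $\mathbf N_i\succ\mathbf 0$. It is *active* if $\mathbf Q_i\ne\mathbf 0$. Its rate is

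$$r_i(\mathbf Q)=\log\det\big(\mathbf I+\mathbf H_{ii}^H\mathbf R_i(\mathbf Q)^{-1}\mathbf H_{ii}\mathbf Q_i\big),\qquad \mathbf R_i(\mathbf Q)=\mathbf N_i+\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H. \tag{1}$$

The total, peak and per-antenna power budgets are positive. We express them through the normalized power

$$\ell_i(\mathbf Q_i)=\max\Big\{\frac{\mathrm{tr}(\mathbf Q_i)}{P_i^{\rm tot}},\ \frac{\lambda_{\max}(\mathbf Q_i)}{P_i^{\rm peak}},\ \max_q\frac{[\mathbf Q_i]_{qq}}{P_{iq}^{\rm ant}}\Big\},$$

and set $\mathcal Q_i=\{\mathbf Q_i\succeq\mathbf 0:\ell_i(\mathbf Q_i)\le1\}$. The *load* of $\mathbf Q$ is $\Lambda(\mathbf Q)=\sum_i\ell_i(\mathbf Q_i)$.

*Interference constraints.* Let $\widehat{\mathbf B}_{pi}$ be the estimated channel from SU $i$ to PU $p$, with uncertainty radius $\rho_{pi}\ge0$ and weight $\mathbf T_{pi}\succ\mathbf 0$. The worst-case interference, as a fraction of the limit $I_p^{\max}>0$, is

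$$t_{pi}(\mathbf Q_i)=\frac1{I_p^{\max}}\ \max_{\mathrm{tr}(\mathbf E\mathbf T_{pi}\mathbf E^H)\le\rho_{pi}^2}\mathrm{tr}\big((\widehat{\mathbf B}_{pi}+\mathbf E)\mathbf Q_i(\widehat{\mathbf B}_{pi}+\mathbf E)^H\big). \tag{2}$$

Both $\ell_i$ and $t_{pi}$ are convex and positively homogeneous. The feasible set

$$\mathcal Q=\Big\{\mathbf Q:\ \mathbf Q_i\in\mathcal Q_i\ \ \forall i,\quad \sum_it_{pi}(\mathbf Q_i)\le1\ \ \forall p\Big\}$$

is compact and convex.

The rate increases with $\mathbf Q_i$ and decreases with $\mathbf R_i$, and $\log(1+cx)\ge c\log(1+x)$ for $c\in[0,1]$ and $x\ge0$. Hence, for $0\le a\le1\le b$,

$$\mathbf Q_i\succeq a\mathbf Y_i,\quad \mathbf R_i(\mathbf Q)\preceq b\,\mathbf R_i(\mathbf Y)\quad\Longrightarrow\quad r_i(\mathbf Q)\ge\frac ab\,r_i(\mathbf Y). \tag{3}$$

*Network parameters.* Let $g_{ij}=\max_{\mathbf Q_j\in\mathcal Q_j}\mathrm{tr}(\mathbf N_i^{-1}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H)$. We use four parameters.

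- $\mathtt{snr}=\max_ig_{ii}$.
- $\sigma$ is the least number such that $\mathbf R_i(\mathbf Q)\preceq(1+\sigma)\mathbf N_i$ for all $i$ and all $\mathbf Q\in\mathcal Q$.
- $G$ is the largest of $1$, the $g_{ij}$ with $i\ne j$, and the maxima of the $t_{pi}$ on $\mathcal Q_i$.
- With $\underline P_i=\min\{P_i^{\rm tot}/n_{T_i},\,P_i^{\rm peak},\,\min_qP_{iq}^{\rm ant}\}$,
$$\kappa=\max_i\min_p\frac{I_p^{\max}\,\lambda_{\max}(\mathbf T_{pi})}{\rho_{pi}^2\,\underline P_i}.$$

The ratio $\kappa$ is finite if every SU has a positive radius toward some PU. In [1] all radii are positive.

**Lemma 1.** *If $\kappa<\infty$, every $\mathbf Q\in\mathcal Q$ satisfies $\Lambda(\mathbf Q)\le P\kappa$ and $\sum_ir_i(\mathbf Q)\le P\kappa\,\mathtt{snr}$.*

*Proof:* Let $\mathbf v$ be a unit leading eigenvector of $\mathbf Q_i$, and let $\mathbf e$ be any unit vector. The errors $\mathbf E=\pm\rho_{pi}\lambda_{\max}(\mathbf T_{pi})^{-1/2}\mathbf e\mathbf v^H$ are admissible in (2). Averaging over the two signs gives

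$$I_p^{\max}\,t_{pi}(\mathbf Q_i)\ge\rho_{pi}^2\,\lambda_{\max}(\mathbf Q_i)/\lambda_{\max}(\mathbf T_{pi}). \tag{4}$$

Since $\ell_i(\mathbf Q_i)\le\lambda_{\max}(\mathbf Q_i)/\underline P_i$, we get $\ell_i(\mathbf Q_i)\le\kappa\sum_pt_{pi}(\mathbf Q_i)$. Summing over $i$ proves the first bound. The second follows from $r_i(\mathbf Q)\le\mathrm{tr}(\mathbf N_i^{-1}\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H)\le\mathtt{snr}\,\ell_i(\mathbf Q_i)$. ∎

### B. Social-oriented design

The problem, numbered (8) in [1], is

$$U^\star=\max_{\mathbf Q\in\mathcal Q}U(\mathbf Q),\qquad U(\mathbf Q)=\sum_{i=1}^Ir_i(\mathbf Q). \tag{5}$$

A point $\mathbf Q\in\mathcal Q$ is *stationary* if $\langle\nabla U(\mathbf Q),\mathbf Y-\mathbf Q\rangle\le0$ for all $\mathbf Y\in\mathcal Q$.

*Related Works.* Luo and Zhang [7] proved that sum-rate maximization is NP-hard, using independent sets. For power control, performance bounds and convex special cases are studied in [8], [9].

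The closest structural result is due to Zhang, Cui and Liang [10, Lemma 3.3]. In a single-antenna cognitive multiple-access channel with long-term power constraints, at most $P+1$ users transmit in each fading state. That problem is convex. In (5), an exact optimum may need all $I$ users.

Enumeration of sparse points is a known route to approximation. It underlies the scheme of Bomze and de Klerk for quadratic programs on the simplex [11], and Barman's use of an approximate Carathéodory theorem [12]. Direct sampling of $k$ users perturbs additional constraints by order $k^{-1/2}$. Our argument preserves them and loses only order $1/k$.

## III. Social-Oriented Sum-Rate Maximization

### A. SCA-based algorithms

Given weights $\tau_i$, the surrogate of [1], [2] at $\mathbf Q$ is

$$\widetilde U(\mathbf Y;\mathbf Q)=\sum_i\Big[r_i(\mathbf Y_i,\mathbf Q_{-i})+\Big\langle\sum_{j\ne i}\nabla_{\mathbf Q_i}r_j(\mathbf Q),\mathbf Y_i-\mathbf Q_i\Big\rangle-\frac{\tau_i}2\|\mathbf Y_i-\mathbf Q_i\|^2\Big].$$

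Its maximizer over $\mathbf Y\in\mathcal Q$ is the best response $\hat{\mathbf Q}(\mathbf Q)$. Algorithm 1 below is Algorithm 3 of [1], run without early termination. Algorithm 2 adds a random sparse start and a safeguard.

---

**Algorithm 1: SCA Iteration of [1]**

**Data:** $\mathbf Q^0\in\mathcal Q$, $(\tau_i)_i$, $\{\gamma^\nu\}$. For $\nu=0,1,\ldots$:

**(S.1):** Compute $\hat{\mathbf Q}(\mathbf Q^\nu)$.

**(S.2):** Put $\mathbf Q^{\nu+1}=\mathbf Q^\nu+\gamma^\nu(\hat{\mathbf Q}(\mathbf Q^\nu)-\mathbf Q^\nu)$.

---

**Algorithm 2: Safeguarded SCA with a Sparse Start**

**(S.1):** Independently of the others, SU $i$ draws $\mathbf W_i$ uniformly from $\mathcal Q_i$ with probability $1/(I+1)$, and otherwise puts $\mathbf W_i=\mathbf 0$.

**(S.2):** Put $\mathbf Q^0=\mathbf W/\max\{1,\max_p\sum_it_{pi}(\mathbf W_i)\}$.

**(S.3):** Run Algorithm 1 from $\mathbf Q^0$, but keep $\mathbf Q^{\nu+1}=\mathbf Q^\nu$ whenever the update would decrease $U$.

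---

### B. Convergence and global performance

**Theorem 2.** *Suppose, as in [1, Th. 9], that $\tau_i>0$ for all $i$, $\gamma^\nu\in(0,1]$, $\gamma^\nu\to0$, and $\sum_\nu\gamma^\nu=\infty$. The following hold for every instance of (5).*

**(a):** *From any $\mathbf Q^0\in\mathcal Q$, with or without the safeguard, $\sum_\nu\|\mathbf Q^{\nu+1}-\mathbf Q^\nu\|<\infty$ and the iterates converge to a stationary point $\mathbf Q^\infty$. For some $\omega>0$ depending on the instance and the limit,*
$$\|\mathbf Q^\nu-\mathbf Q^\infty\|=O\Big(\big(\textstyle\sum_{j<\nu}\gamma^j\big)^{-\omega}\Big).$$
*Unless the sequence is eventually constant, $\mathbf Q^\infty$ is not a local minimum.*

**(b):** *Every such limit satisfies $U(\mathbf Q^\infty)\ge U^\star/(1+\sigma)^2$. For each value of $\sigma$, this factor is the best possible.*

**(c):** *Let $\epsilon\in(0,1)$ and $\mathbf Y\in\mathcal Q$, and let $k$ be an integer with*
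$$k\ge\max\big\{16\Lambda(\mathbf Y),\ 32\,(U(\mathbf Y)+2P+4)/\epsilon\big\}. \tag{6}$$
*With probability at least*
$$\pi_k=\frac1{3I^k}\Big(\frac{\epsilon}{6kG}\Big)^{kn_T^2}, \tag{7}$$
*the starting point, all iterates, and the limit of Algorithm 2 have sum-rate at least $(1-\epsilon)U(\mathbf Y)$.*

*Proof:* See Appendix A. Part (c) uses Theorem 5 below. ∎

Take $\mathbf Y$ to be a global maximizer. By Lemma 1, condition (6) holds for

$$k_\epsilon=\Big\lceil16P\kappa+\frac{32\,(P\kappa\,\mathtt{snr}+2P+4)}{\epsilon}\Big\rceil. \tag{8}$$

This number does not depend on $I$, the cross channels $\mathbf H_{ij}$, or the estimates $\widehat{\mathbf B}_{pi}$.

**Corollary 3** (Approximation scheme)**.** *Fix $\epsilon\in(0,1)$ and finite upper bounds on $P$, $\kappa$, $\mathtt{snr}$ and all antenna numbers, and let $k=k_\epsilon$ be computed from these bounds. A point $\mathbf Q^0\in\mathcal Q$ with $U(\mathbf Q^0)\ge(1-\epsilon)U^\star$ can be obtained:*

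**(a):** *with probability at least $1-\beta$, as the best of $\lceil\pi_k^{-1}\log(1/\beta)\rceil$ independent runs of Steps 1 and 2 of Algorithm 2, a number polynomial in $I$ and $G$;*

**(b):** *deterministically, for rational data and any $G$, in time $I^k$ times a polynomial in the largest bit length of the data.*

*Under the hypotheses of Theorem 2, the safeguarded iteration from $\mathbf Q^0$ converges to a stationary point with sum-rate at least $(1-\epsilon)U^\star$.*

*Proof:* Part (a) and the last claim follow from Theorem 2.

For (b), Theorem 5 shows that it suffices to solve (5) exactly on each set of $\min\{k,I\}$ SUs, with the others silent. There are at most $I^k$ such sets. On each, $e^U$ is a rational function, and the robust constraints are universally quantified polynomial inequalities. The maximizers are therefore described by a first-order formula over the reals in which the number of variables, the number of polynomials and the degrees are bounded. The same is true of the comparison between the optima of two sets. Cylindrical algebraic decomposition decides such a formula, and returns a satisfying point with algebraic coordinates, in time polynomial in the bit length of the coefficients [13, Ch. 11]. ∎

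**Remark 4** (On the scope of the guarantees). The factor $1-\epsilon$ comes from the starting point. The SCA iteration retains it and supplies stationarity. The constants in (7) and (8) are large, so Corollary 3 is a complexity result rather than a practical restart budget.

*Discussion on the implementation.* Algorithm 2 does not use $\epsilon$, $k$, $\kappa$ or $G$. In Step 2, each active SU reports one scalar to each PU, and each PU broadcasts the sum. The safeguard needs only the value of the sum-rate, and it acts finitely many times. The best-response problem is unchanged, so the primal and dual decompositions of [1] apply to it.

## IV. Sparse Near-Optimal Solutions

The next theorem is the main technical result. It changes only the power levels of the SUs, and its bound involves no antenna numbers.

**Theorem 5.** *Let $\mathbf Y\in\mathcal Q$, and let $k\ge16\Lambda(\mathbf Y)$ be a positive integer. There is a vector $\mathbf z\ge\mathbf 0$ with at most $k$ nonzero entries such that $\mathbf z\circ\mathbf Y\in\mathcal Q$ and*

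$$U(\mathbf z\circ\mathbf Y)\ge\Big(1-\frac{16\,(U(\mathbf Y)+2P+4)}k\Big)U(\mathbf Y). \tag{9}$$

The proof repeatedly switches off a fixed fraction of the active SUs. This pattern comes from partial coloring in discrepancy theory [14] and its use in sparsification [15]. Two lemmas control the loss in each round.

### A. A quadratic lower bound

The first lemma bounds the effect of rescaling in terms of the rates alone. It uses a matrix form of $\log(1+x)=\int_0^1x/(1+sx)\,ds$, the identity that also underlies the XMMSE method (see [4, Sec. 3.4]).

**Lemma 6.** *Let $\mathbf Z\in\mathcal Q$ and $r_i=r_i(\mathbf Z)$. There are $\mathbf b\in\mathbb R^I$ and $a_{ij}\ge0$ with*
$$\sum_{j\ne i}a_{ij}\le r_i,\qquad a_{ii}\le r_i^2/2, \tag{10}$$
*such that, for all $\mathbf d\ge-\mathbf 1$,*
$$U((\mathbf 1+\mathbf d)\circ\mathbf Z)\ge U(\mathbf Z)+\mathbf b^T\mathbf d-\sum_{i,j}a_{ij}d_id_j. \tag{11}$$

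*Proof:* Put $\mathbf X_{ij}=\mathbf H_{ij}\mathbf Z_j\mathbf H_{ij}^H$ and $\mathbf M_i(\mathbf z,s)=\mathbf N_i+sz_i\mathbf X_{ii}+\sum_{j\ne i}z_j\mathbf X_{ij}$. Integrating the $s$-derivative of $\log\det\mathbf M_i(\mathbf z,s)$ gives, for $\mathbf z\ge\mathbf 0$,

$$r_i(\mathbf z\circ\mathbf Z)=z_i\psi_i(\mathbf z),\qquad\psi_i(\mathbf z)=\int_0^1\mathrm{tr}\big(\mathbf X_{ii}\mathbf M_i(\mathbf z,s)^{-1}\big)\,ds.$$

The map $\mathbf M\mapsto\mathrm{tr}(\mathbf X_{ii}\mathbf M^{-1})$ is convex on positive definite matrices, so $\psi_i$ is convex. Define $a_{ij}=-\partial_j\psi_i(\mathbf 1)$. Then

$$\psi_i(\mathbf 1+\mathbf d)\ge r_i-\sum_ja_{ij}d_j.$$

Multiplying by $1+d_i\ge0$ and summing over $i$ gives (11), with $b_j=r_j-\sum_ia_{ij}$.

Write $\mathbf M=\mathbf M_i(\mathbf 1,s)$. For $j\ne i$,
$$a_{ij}=\int_0^1\mathrm{tr}(\mathbf X_{ii}\mathbf M^{-1}\mathbf X_{ij}\mathbf M^{-1})\,ds\ge0.$$
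Since $\sum_{j\ne i}\mathbf X_{ij}\preceq\mathbf M$, these terms sum to at most $\psi_i(\mathbf 1)=r_i$.

Finally, let $\lambda_l\ge0$ be the eigenvalues of $\mathbf R_i(\mathbf Z)^{-1}\mathbf X_{ii}$. Put $u_l=\log(1+\lambda_l)$, so that $r_i=\sum_lu_l$. Then
$$0\le a_{ii}=\sum_l\int_0^1\frac{s\lambda_l^2}{(1+s\lambda_l)^2}\,ds=\sum_l(u_l-1+e^{-u_l})\le\frac12\sum_lu_l^2\le\frac{r_i^2}2.$$
∎

### B. Partial coloring under linear constraints

**Lemma 7.** *Let $\mathbf A$ be a real symmetric $f\times f$ matrix with nonnegative entries and zero diagonal. Let $\mathcal L\subseteq\mathbb R^f$ be a subspace of codimension at most $m$, and let $\eta>0$. There is $\mathbf d\in\mathcal L\cap[-1,1]^f$ with at most $m+m/\eta$ entries in $(-1,1)$ and*
$$\mathbf d^T\mathbf A\mathbf d\le\eta\,\mathbf 1^T\mathbf A\mathbf 1.$$

*Proof:* For $\zeta>0$, let $\mathbf D$ be diagonal with $D_{ii}=\zeta+\sum_jA_{ij}$. Let $\mathbf d$ minimize $\Phi(\mathbf d)=\mathbf d^T(\mathbf A-\eta\mathbf D)\mathbf d$ over $\mathcal L\cap[-1,1]^f$. Since $\Phi(\mathbf d)\le\Phi(\mathbf 0)=0$,

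$$\mathbf d^T\mathbf A\mathbf d\le\eta\,\mathrm{tr}(\mathbf D)=\eta\,(\mathbf 1^T\mathbf A\mathbf 1+f\zeta). \tag{12}$$

Let $J=\{i:|d_i|<1\}$. We claim that $|J|\le m+m/\eta$, and may assume $|J|>m$. If $\mathbf v\in\mathcal L$ is supported on $J$, then $\mathbf d\pm t\mathbf v$ are feasible for small $t$. Hence
$$2t^2\Phi(\mathbf v)=\Phi(\mathbf d+t\mathbf v)+\Phi(\mathbf d-t\mathbf v)-2\Phi(\mathbf d)\ge0.$$

These vectors $\mathbf v$ form a subspace of dimension at least $|J|-m$. Let $\mathbf C=\mathbf D_J^{-1/2}\mathbf A_J\mathbf D_J^{-1/2}$, where the subscript denotes the principal submatrix. By the Courant–Fischer theorem, at least $|J|-m$ eigenvalues of $\mathbf C$ are at least $\eta$.

The matrix $\mathbf A_J+\mathbf D_J$ is diagonally dominant, so every eigenvalue of $\mathbf C$ is at least $-1$. Since $\mathbf C$ has zero diagonal,
$$0=\mathrm{tr}(\mathbf C)\ge(|J|-m)\eta-m,$$
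which proves the claim.

Now let $\zeta\to0$ along a sequence on which $J$ is constant and $\mathbf d$ converges. By (12), the limit has the required properties. ∎

### C. Proof of Theorem 5

Put $m=P+2$ and $u=U(\mathbf Y)$. We may assume $u>0$ and $k>32m$, since otherwise $\mathbf z=\mathbf 0$ satisfies (9).

*One round.* Suppose that $\mathbf Z$ has $n>k$ active SUs and satisfies

$$\mathbf Z\in\mathcal Q,\qquad\Lambda(\mathbf Z)\le k/16,\qquad U(\mathbf Z)\le u. \tag{13}$$

At most $n/8$ SUs have $\ell_i(\mathbf Z_i)>1/2$, and at most $n/4$ have $r_i(\mathbf Z)>4u/n$. The other active SUs form a set $F$ with $|F|\ge5n/8$.

Take $a_{ij}$ and $\mathbf b$ from Lemma 6. For distinct $i,j\in F$, put $A_{ij}=(a_{ij}+a_{ji})/2$, and put $A_{ii}=0$. By (10), $\mathbf 1^T\mathbf A\mathbf 1\le u$. Define $\mathcal L\subseteq\mathbb R^F$ by the $m$ equations

$$\sum_{i\in F}b_id_i=0,\qquad\sum_{i\in F}\ell_i(\mathbf Z_i)d_i=0,\qquad\sum_{i\in F}t_{pi}(\mathbf Z_i)d_i=0\quad\forall p. \tag{14}$$

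Apply Lemma 7 with $\eta=4m/n$. At most $m+n/4\le3n/8$ entries of $\mathbf d$ lie in $(-1,1)$, so at least $n/4$ equal $\pm1$. After replacing $\mathbf d$ by $-\mathbf d$ if necessary, at least $n/8$ equal $-1$.

Extend $\mathbf d$ by zero outside $F$, and let $\mathbf Z'=(\mathbf 1+\mathbf d)\circ\mathbf Z$. This point has at most $7n/8$ active SUs. By homogeneity and (14), the load and the worst-case interference at every PU are unchanged. For $i\in F$, we have $\ell_i(\mathbf Z_i')\le2\ell_i(\mathbf Z_i)\le1$. Thus $\mathbf Z'\in\mathcal Q$.

By (10), (11) and the first equation in (14),

$$U(\mathbf Z)-U(\mathbf Z')\le\mathbf d^T\mathbf A\mathbf d+\frac12\sum_{i\in F}r_i(\mathbf Z)^2\le\frac{(4m+2u)\,u}n. \tag{15}$$

If $U(\mathbf Z')>u$, multiply $\mathbf Z'$ by a scalar in $(0,1)$ that makes its sum-rate equal to $u$. Such a scalar exists by continuity. The loss is then nonpositive, so the final bound in (15) still holds. In either case $\mathbf Z'$ satisfies (13).

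*Iteration.* Start from $\mathbf Z=\mathbf Y$ and repeat until at most $k$ SUs are active. Every round has $n>k$, and each round multiplies $n$ by at most $7/8$. The values $1/n$ therefore sum to at most $8/k$. By (15), the total loss is at most $(32m+16u)u/k$, which is (9). ∎

## V. Limits of Approximation

Fix $P\ge1$, $\kappa\ge1$, $\mathtt{snr}>0$ and $\epsilon\in(0,1/2]$, with $\kappa$ and $\sqrt{\mathtt{snr}}$ rational. Define

$$K=P\kappa\,(1+\mathtt{snr}/\epsilon).$$

If $\kappa\,\mathtt{snr}\ge1$, then (8) gives $k_\epsilon\le225K$. In this range, the next theorem matches (8) up to an absolute constant, jointly in all four parameters.

We use the randomized form of Gap-ETH [16, Conj. 2.5]. It asserts that, for some $\delta_1,\delta_2>0$, no bounded-error algorithm running in time $O(2^{\delta_1n})$ distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those in which less than a fraction $1-\delta_2$ of the clauses can be satisfied.

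**Theorem 8.** *Consider networks with single-antenna receivers and two transmit antennas per SU.*

**(a):** *There is a network with parameters $P,\kappa,\mathtt{snr}$ in which every feasible point with sum-rate at least $(1-\epsilon)U^\star$ has more than $K/16$ active SUs.*

**(b):** *Under Gap-ETH, there are absolute constants $c,K_0>0$ such that, if $K\ge K_0$, no algorithm approximates $U^\star$ within a factor $1-\epsilon$ in time $O(I^{cK})$ on networks with these parameters. This holds even when $G$ and the bit length of each data entry are bounded independently of $I$.*

**(c):** *If all uncertainty radii are zero, then for every $\delta\in(0,1)$ it is NP-hard to approximate $U^\star$ within a factor $I^{1-\delta}$, even for $P=1$ and $\mathtt{snr}=1$.*

*Proof:* See Appendix B. ∎

**Remark 9** (On the starting point). The start $\mathbf Q^0=\mathbf 0$ used in the experiments of [1] can lose an unbounded factor. Build the network of Appendix B on a balanced complete bipartite graph, with $P=\kappa=1$ and $\mathtt{snr}\ge1$, and take equal weights $\tau_i$. The best response is unique, so by symmetry all SUs have the same covariance at every iteration. If $q$ is its first diagonal entry, then
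$$U(\mathbf Q^\nu)\le\frac{Iq\,\mathtt{snr}}{1+Iq\,\mathtt{snr}/2}<2.$$
Using one side of the graph gives $U^\star\ge\frac I2\log(1+2\,\mathtt{snr}/I)$, which tends to $\mathtt{snr}$ as $I\to\infty$.

## VI. Conclusions

Under the hypotheses of [1, Th. 9], the SCA iterates converge to one stationary point, whose worst-case fraction of the optimum is exactly $(1+\sigma)^{-2}$. When $P$, $\kappa$, $\mathtt{snr}$ and the antenna numbers are bounded, a sparse start computed in polynomial time, together with an ascent safeguard, gives the fraction $1-\epsilon$ for arbitrary cross channels. For $\kappa\ge1$ and $\kappa\,\mathtt{snr}\ge1$, the exponent has optimal order under Gap-ETH. These results concern exact best responses in the social problem. We have not treated the inexact iteration or the pricing game of [1].

## Appendix A: Proof of Theorem 2

**(a):** We adapt the Łojasiewicz finite-length argument, used for proximal methods in [17]. Here optimality conditions hold at the best response and not at the next iterate, so the inequality is applied at the best response.

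Let $\tau=\min_i\tau_i$. By compactness, $\nabla U$ has a Lipschitz constant $L>0$ on $\mathcal Q$, and the maps $\nabla\widetilde U(\cdot\,;\mathbf Q)$ have a common Lipschitz constant $\tilde L$. Put

$$\hat{\mathbf Q}^\nu=\hat{\mathbf Q}(\mathbf Q^\nu),\qquad\mathbf D^\nu=\hat{\mathbf Q}^\nu-\mathbf Q^\nu,\qquad h_\nu=\langle\nabla U(\mathbf Q^\nu),\mathbf D^\nu\rangle.$$

Let $\chi(\mathbf Y)$ be the distance from $\nabla U(\mathbf Y)$ to the normal cone of $\mathcal Q$ at $\mathbf Y$. This function is lower semicontinuous on $\mathcal Q$ and vanishes exactly at the stationary points.

We have $\nabla\widetilde U(\mathbf Q^\nu;\mathbf Q^\nu)=\nabla U(\mathbf Q^\nu)$, and $\nabla\widetilde U(\hat{\mathbf Q}^\nu;\mathbf Q^\nu)$ lies in the normal cone at $\hat{\mathbf Q}^\nu$. Strong concavity and the Lipschitz bounds therefore give

$$h_\nu\ge\tau\|\mathbf D^\nu\|^2,\qquad\chi(\hat{\mathbf Q}^\nu)\le(L+\tilde L)\|\mathbf D^\nu\|. \tag{16}$$

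From some index on, $\gamma^\nu\le\tau/L$, and then

$$U(\mathbf Q^\nu+\gamma^\nu\mathbf D^\nu)-U(\mathbf Q^\nu)\ge\gamma^\nu h_\nu-\frac L2(\gamma^\nu)^2\|\mathbf D^\nu\|^2\ge\frac{\gamma^\nu h_\nu}2. \tag{17}$$

Consider only these indices. The safeguard is inactive, and $U(\mathbf Q^\nu)$ increases to a limit $\bar U$. Put $\Delta_\nu=\bar U-U(\mathbf Q^\nu)$. If some $\Delta_\nu=0$, then $\mathbf D^\nu=\mathbf 0$ by (16) and (17), and the sequence stays at a stationary point. Assume from now on that all $\Delta_\nu>0$.

We use the following result [18, Th. 3.1]. If $f$ is subanalytic, has closed domain and is continuous on it, then near each critical point $a$ one has $|f-f(a)|^\theta\le C\,\mathrm{dist}(\mathbf 0,\partial f)$ for some $C$ and some $\theta\in[0,1)$.

It applies to $f=-U$ with domain $\mathcal Q$, because $\mathcal Q$ is semialgebraic and $U$ is analytic near $\mathcal Q$. In this case $\mathrm{dist}(\mathbf 0,\partial f)=\chi$. Near a nonstationary point the inequality also holds, since $\chi$ is locally bounded away from zero. Cover the compact set $\{\mathbf Y\in\mathcal Q:U(\mathbf Y)=\bar U\}$ by finitely many such neighborhoods. This gives $C>0$, $\eta_0\in(0,1]$ and $\theta\in(1/2,1)$ such that

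$$|U(\mathbf Y)-\bar U|^\theta\le C\chi(\mathbf Y)\quad\text{for all }\mathbf Y\in\mathcal Q\text{ with }|U(\mathbf Y)-\bar U|\le\eta_0. \tag{18}$$

By (16), $|U(\hat{\mathbf Q}^\nu)-U(\mathbf Q^\nu)|\le c_1h_\nu$, where $c_1=1+L/(2\tau)$. Take $\nu$ so large that $\Delta_\nu\le\eta_0/2$. There are two cases.

- If $c_1h_\nu\ge\Delta_\nu/2$, then $h_\nu\ge\Delta_\nu^{2\theta}/(2c_1)$.
- Otherwise $\Delta_\nu/2\le\bar U-U(\hat{\mathbf Q}^\nu)\le\eta_0$. Then (16) and (18) give $(\Delta_\nu/2)^\theta\le C(L+\tilde L)\sqrt{h_\nu/\tau}$.

In both cases $\sqrt{h_\nu}\ge c_2\Delta_\nu^\theta$, with $c_2>0$ independent of $\nu$. Using (16), (17) and the concavity of $x^{1-\theta}$,

$$\gamma^\nu\|\mathbf D^\nu\|\le\frac{\gamma^\nu h_\nu}{\sqrt{\tau h_\nu}}\le\frac{2(\Delta_\nu-\Delta_{\nu+1})}{c_2\sqrt\tau\,\Delta_\nu^\theta}\le\frac{2(\Delta_\nu^{1-\theta}-\Delta_{\nu+1}^{1-\theta})}{c_2\sqrt\tau\,(1-\theta)}.$$

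The right side telescopes. Thus the sequence has finite length, and $\|\mathbf Q^\nu-\mathbf Q^\infty\|=O(\Delta_\nu^{1-\theta})$.

Since $\sum_\nu\gamma^\nu=\infty$, we have $\mathbf D^\nu\to\mathbf 0$ along a subsequence. By (16) and lower semicontinuity, $\chi(\mathbf Q^\infty)=0$. The limit is not a local minimum, because $U(\mathbf Q^\nu)<U(\mathbf Q^\infty)$.

Finally, (17) gives $\Delta_\nu-\Delta_{\nu+1}\ge c_2^2\gamma^\nu\Delta_\nu^{2\theta}/2$. By convexity of $x^{1-2\theta}$,
$$\Delta_{\nu+1}^{1-2\theta}\ge\Delta_\nu^{1-2\theta}+(2\theta-1)c_2^2\gamma^\nu/2.$$
Summing proves the stated rate, with $\omega=(1-\theta)/(2\theta-1)$.

**(b):** Let $\mathbf Q$ be stationary and let $\mathbf Y\in\mathcal Q$. Put
$$\mathbf S_i=\mathbf R_i(\mathbf Q)+\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H,\qquad\mathbf V_i=\mathbf R_i(\mathbf Q)^{-1}-\mathbf S_i^{-1}\succeq\mathbf 0.$$
Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $\mathbf R_i(\mathbf Q)^{-1}\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H$ gives $\mathrm{tr}(\mathbf V_i\mathbf R_i(\mathbf Q))\le r_i(\mathbf Q)$. Also, $\mathbf R_i(\mathbf Y)-\mathbf R_i(\mathbf Q)\preceq\sigma\mathbf R_i(\mathbf Q)$. Stationarity now yields

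$$\sum_i\mathrm{tr}\big(\mathbf S_i^{-1}\mathbf H_{ii}(\mathbf Y_i-\mathbf Q_i)\mathbf H_{ii}^H\big)\le\sum_i\mathrm{tr}\big(\mathbf V_i(\mathbf R_i(\mathbf Y)-\mathbf R_i(\mathbf Q))\big)\le\sigma U(\mathbf Q).$$

Each $r_i$ is concave in its own covariance, so $\sum_ir_i(\mathbf Y_i,\mathbf Q_{-i})\le(1+\sigma)U(\mathbf Q)$. On the other hand, $\mathbf R_i(\mathbf Q)\preceq(1+\sigma)\mathbf R_i(\mathbf Y)$, and (3) gives $r_i(\mathbf Y)\le(1+\sigma)r_i(\mathbf Y_i,\mathbf Q_{-i})$. Hence $U(\mathbf Y)\le(1+\sigma)^2U(\mathbf Q)$.

For sharpness, take two single-antenna SUs with unit noise, unit budgets, and the interference constraint $q_1+q_2\le1$. Let both cross power gains be $\sigma$, and let the direct power gains be $a>0$ and $a'=(1+\sigma)^2a/(1+a)$. At $(1,0)$, both partial derivatives of $U$ equal $a/(1+a)$. This point is therefore stationary, and the iteration started there does not move. Its fraction of the optimum is at most $\log(1+a)/\log(1+a')$, which tends to $(1+\sigma)^{-2}$ as $a\to0$.

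**(c):** By Theorem 5 and (6), there is $\mathbf Z\in\mathcal Q$ with active set $S$, $|S|\le k$, and $U(\mathbf Z)\ge(1-\epsilon/2)U(\mathbf Y)$. Put $\delta=\epsilon/(6kG)$. Consider the event that exactly the SUs in $S$ draw a matrix, and that

$$\mathbf W_i\in(1-\delta)\mathbf Z_i+\delta\mathcal Q_i\qquad\forall i\in S. \tag{19}$$

The set $\mathcal Q_i$ is a convex body of real dimension $n_{T_i}^2$. The set in (19) lies inside it and has relative volume $\delta^{n_{T_i}^2}$. The event thus has probability
$$I^{-|S|}(1+1/I)^{-I}\prod_{i\in S}\delta^{n_{T_i}^2}\ge\pi_k.$$

Suppose that it occurs, and put $b=1+\delta kG=1+\epsilon/6$. By convexity, $\sum_it_{pi}(\mathbf W_i)\le b$ for every $p$. Hence $\mathbf Q_i^0\succeq(1-\delta)\mathbf Z_i/b$. Moreover,
$$\mathbf R_i(\mathbf Q^0)\preceq\mathbf R_i(\mathbf W)\preceq\mathbf R_i(\mathbf Z)+\delta kG\,\mathbf N_i\preceq b\,\mathbf R_i(\mathbf Z).$$
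By (3),
$$U(\mathbf Q^0)\ge\frac{1-\delta}{b^2}\,U(\mathbf Z)\ge(1-\epsilon/6)^3\,U(\mathbf Z)\ge(1-\epsilon)U(\mathbf Y).$$
The safeguard carries this bound to every iterate and to the limit. ∎

## Appendix B: Proof of Theorem 8

*The network.* As in [7], we encode independent sets. Take a graph with vertex set $V$ and independence number $\alpha$. The SUs are the pairs $i=(v,p)$ with $v\in V$ and $1\le p\le P$. Two distinct SUs are neighbors, written $i\sim j$, if their vertices are equal or adjacent. The relation $\sim$ also has independence number $\alpha$.

Use unit noise, $P_i^{\rm tot}=2$, and $P_i^{\rm peak}=P_{iq}^{\rm ant}=1$. Put $\mathbf H_{ii}=(\sqrt{\mathtt{snr}},0)$. Put $\mathbf H_{ij}=(\max\{1,\sqrt{\mathtt{snr}}\},0)$ if $i\sim j$, and let all other cross channels be zero. For every PU, use the estimate $(0,1)$, the identity weight, and the limit $\kappa$. SU $(v,p)$ has radius $1$ toward PU $p$ and radius $0$ toward the others.

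This network has parameters $P,\kappa,\mathtt{snr}$, and $G\le\max\{4,\mathtt{snr}\}$. The rates depend only on $q_i=[\mathbf Q_i]_{11}$. By (4), feasibility implies

$$0\le q_i\le1,\qquad\sum_{v}q_{(v,p)}\le\kappa\quad\forall p. \tag{20}$$

Conversely, (20) makes $\mathbf Q_i=\mathrm{diag}(q_i,0)$ feasible.

*An upper bound.* Put $s=P\kappa\,\mathtt{snr}$ and
$$\varphi(r)=\min\{r\,\mathtt{snr},\ r\log(1+s/r)\}.$$
This function is increasing on $r>0$. We claim that $U^\star\le\varphi(\alpha)$.

For the first term, we use the weighted Caro–Wei argument (see [19]). Since $q_i\le1$,
$$U\le\mathtt{snr}\sum_{i:\,q_i>0}\frac{q_i}{q_i+\sum_{j\sim i}q_j}.$$
Give each SU with $q_i>0$ an independent exponential clock of rate $q_i$. The sum is the expected number of SUs whose clock rings before those of all their neighbors. These SUs form an independent set, so the sum is at most $\alpha$.

For the second term, we use the exchange argument of Motzkin and Straus [20]. Lower the nonzero cross power gains to $\mathtt{snr}$, put $x_i=\mathtt{snr}\,q_i$, and keep only the constraints $\mathbf x\ge\mathbf 0$ and $\sum_ix_i\le s$. The optimum does not decrease, and now
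$$r_i=\log\Big(1+x_i+\sum_{j\sim i}x_j\Big)-\log\Big(1+\sum_{j\sim i}x_j\Big).$$

Choose a maximizer with smallest support, and suppose that the support contains neighbors $i$ and $j$. Move power between them, keeping $x_i+x_j$ fixed. In $r_i$ and $r_j$ the first logarithm is constant, so both rates are convex along this segment. Every other rate is convex in its interference. Thus $U$ is convex on the segment and has an interior maximum, so it is constant. An endpoint is then a maximizer with smaller support, a contradiction.

The support is therefore independent. Concavity of the logarithm bounds the optimum by $\alpha\log(1+s/\alpha)$, which proves the claim.

*The gap.* Let $0<r\le K/16$. Since $K=P\kappa+s/\epsilon$, either $r\le P\kappa/8$ or $s/r\ge8\epsilon$. In the first case, $\varphi(r)\le s/8$. In the second, we use $\log(1+x)\le x/\sqrt{1+x}$. Both cases give

$$\varphi(r)\le\frac s{\sqrt{1+8\epsilon}}<(1-\epsilon)s. \tag{21}$$

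The last inequality holds because $(1-\epsilon)^2(1+8\epsilon)-1=\epsilon(6-15\epsilon+8\epsilon^2)>0$ on $(0,1/2]$.

Next, suppose that $\alpha\ge Ph$ for an integer $h\ge\kappa$. Split $Ph$ independent vertices evenly among the PUs, and give each corresponding SU power $\kappa/h$. The sum-rate is $Ph\log(1+s/(Ph))$, which tends to $s$ as $h\to\infty$. By (21), there is an integer $r'\ge K$, depending only on $P,\kappa,\mathtt{snr},\epsilon$, such that

$$\alpha\ge r'\quad\Longrightarrow\quad(1-\epsilon)U^\star>\frac s{\sqrt{1+8\epsilon}}, \tag{22}$$

with a margin independent of the graph.

**(a):** Take the edgeless graph on $r'$ vertices. A feasible point with $r\ge1$ active SUs has sum-rate at most $\varphi(r)$, even if interference is ignored. The result follows from (21) and (22).

**(b):** Chalermsook et al. [16, Sec. 5.1] prove the following for cliques, and hence for independent sets. Under Gap-ETH, there are $\delta_0,r_0>0$ such that, for all integers $r'\ge r\ge r_0$, no algorithm distinguishes $\alpha\ge r'$ from $\alpha<r$ in time $O(|V|^{\delta_0r})$.

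Take $r=\lfloor K/16\rfloor$ and $c=\delta_0/32$. Choose $K_0$ so that $K\ge K_0$ implies $r\ge\max\{r_0,2/\delta_0,K/32\}$. The network has $I=P|V|$ SUs and is built in time $O(|V|^2)$. By (21) and (22), a $(1-\epsilon)$-approximation of $U^\star$ separates the two cases. Computing it in time $O(I^{cK})$ would contradict the cited result.

**(c):** Take $P=1$ and $\mathtt{snr}=1$, and set all radii to zero. The sum constraint in (20) disappears. An independent set at full power gives $U^\star\ge\alpha\log2$, and the clock argument gives $U^\star\le\alpha$. For every $\delta'>0$, approximating $\alpha$ within $|V|^{1-\delta'}$ is NP-hard [21]. Taking $\delta'=\delta/2$ absorbs the factor $\log2$ for large $|V|$. ∎
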